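# Multiply Robust Estimation and Its Limits for the Controlled Direct Effect with Unmeasured Mediator–Outcome Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables for a mediator can identify the controlled direct effect (CDE) despite unmeasured mediator–outcome confounding. Orihara et al. (2024) gave an estimator that is $\sqrt n$-consistent when one of two working models is correct, and proved asymptotic normality when both are. We determine how much robustness is attainable in this problem, and at what cost. The analyst lists sets of working models, any one of which may be the correct set. In a locally uniform sense, confidence sets of diameter $n^{-1/2}$ exist exactly when each listed set satisfies a rank condition. Root-$n$ estimators exist exactly when each pair of sets does, and regular estimators exist exactly when the whole list does. In the last case we find the smallest asymptotic variance and attain it. For the original two models, this gives normality under either model, under the weakest possible rank condition. The optimal variance can exceed the semiparametric bound by an arbitrary factor. Under the same causal assumptions, differences between CDEs can be estimated when any one of three working models is correct, whereas the level of the CDE cannot.

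**Keywords**: efficiency bound, instrumental variable, mediation analysis, multiple robustness, structural mean model

## 1 Introduction

Mediation analysis asks how much of the effect of an exposure would remain after an intervention on an intermediate variable. The controlled direct effect (CDE) answers this question for an intervention that gives everyone the same mediator value. For instance, one may ask how a genetic variant would affect blood glucose if nobody smoked. Even a randomized exposure leaves the mediator confounded with the outcome, and some of the confounders are usually unmeasured.

Orihara et al. (2024) approached this problem with instrumental variables (IVs) for the mediator and a structural mean model. Their Theorem 1 gives $\sqrt n$-consistency if the propensity score model or the baseline outcome model is correct, and asymptotic normality if both are. Their estimator needs no model for the IVs, but it needs a particular matrix to be nonsingular. The theorem does not say whether this rank condition is necessary, whether the variance can be reduced, or whether more robustness is available.

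Several lines of work bear on these questions. Robins (1994), Okui et al. (2012) and Vansteelandt and Didelez (2018) developed locally efficient doubly robust IV estimators. In our setting these require correct models for both the exposure and the IVs whenever the baseline model is wrong. Ten Have et al. (2007) used exposure–covariate interactions as instruments. Zheng and Zhou (2015) derived optimal weights for that approach, and Faleh et al. (2026) learned the weights with neural networks. Dukes et al. (2024) and van der Laan et al. (2024) studied inference when one of two nuisance functions is poorly estimated, and Gu (2026) obtained optimal rates in the partially linear model. The triply robust mediation estimator of Tchetgen Tchetgen and Shpitser (2012) needs two of three models to be correct and excludes unmeasured confounding. To our knowledge, none of this work gives necessary and sufficient conditions for a prescribed degree of robustness in the IV problem.

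We give such conditions for every list of sets of exposure and IV models. Three consequences strengthen the theorem of Orihara et al.

1. With their two working models, our estimator is asymptotically normal under either one. Its rank condition is weaker than theirs and its variance is no larger. Where the propensity score model is correct, neither can be improved in the local minimax sense.
2. Given a third working model, for the IVs, and a stronger rank condition, all coefficients involving the mediator can be estimated when any one of the three models is correct. With $K$ conditionally independent groups of IVs, any one of $K+2$ models suffices.
3. The two conclusions of their theorem, the $\sqrt n$ rate and the normal limit, require different conditions in general. The first depends on pairs of listed sets and the second on the whole list.

The lower bounds rest on one fact: a valid IV whose distribution is not modeled can imitate an invalid IV. Our conditions therefore resemble results on invalid instruments, namely the identification criterion of Kang et al. (2016), the union intervals of Kang et al. (2022), and the estimating functions and efficiency theory of Sun et al. (2023). What is new is that these restrictions bind when every IV is valid. The device of hiding a variable in a continuous covariate comes from Ritov and Bickel (1990), Robins and Ritov (1997), and Shah and Peters (2020). We make it preserve all the causal assumptions, including those on the unmeasured confounder.

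Section 2 fixes the model. Section 3 constructs the estimators, and Section 4 states the matching lower bounds. Sections 5 and 6 treat examples and model selection. Regularity conditions and proofs are in Appendices A and B.

## 2 Preliminaries

We observe $n$ independent copies of $(A,M,X,Z,Y)$. The exposure $A$ is binary. The mediator $M$ lies in a finite set $\mathcal M$ that contains $0$ and at least one other value. The covariates $X$ and the IVs $Z$ are Euclidean. The potential outcomes $Y_{am}$ are real, $Y=Y_{AM}$, and $U$ is an unmeasured confounder of unrestricted dimension.

Divide the IVs into $K\ge1$ groups, $Z=(W_1,\dots,W_K)$. Put $W_0=A$, $V=(A,Z,X)$ and $W_S=(W_j)_{j\in S}$.

**Assumption 1** (Independence). *The variables $W_0,\dots,W_K,U$ are mutually independent given $X$, and $Y_{am}\perp\!\!\!\perp(A,M,Z)\mid X,U$ for all $a,m$.*

For $K=1$ this is equivalent to Assumption 1 of Orihara et al. (2024). A larger $K$ is optional. It can describe genetic variants that are independent given ancestry.

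**Assumption 2** (Structural Mean Model). *For a known $\mathbb R^L$-valued function $\tau$ with $\tau(0,0,x)=0$,*
$$
{\rm E}[Y_{am}-Y_{00}\mid X,U]=\tau(a,m,X)^\top\xi .
$$

This combines their no-interaction assumption with their outcome model. Abbreviate $\tau(A,M,X)$ to $\tau$, and let $\varphi(X)={\rm E}[Y_{00}\mid X]$. The two assumptions give
$$
\varepsilon:=Y-\tau^\top\xi-\varphi(X),\qquad {\rm E}[\varepsilon\mid V]=0. \tag{2.1}
$$
Write $\mu={\rm E}[\tau\mid V]$, $\sigma^2={\rm E}[\varepsilon^2\mid V]$ and $e={\rm E}[A\mid X]$. Let $r_j(\cdot\mid x)$ be the law of $W_j$ given $X=x$.

The coordinates of $\tau$ that do not involve $m$ have the form $a\,t(x)$. We partition $\tau=(a\,t(x),\tau_M)$ and $\xi=(\xi_A,\xi_M)$ accordingly. For a known bounded function $c$, put
$$
\psi=\bar c^\top\xi,\qquad \bar c={\rm E}[c(X)].
$$
The CDE $\Delta(m)={\rm E}[Y_{1m}-Y_{0m}]$ corresponds to $c(x)=\tau(1,m,x)-\tau(0,m,x)$. The differences $\Delta(m)-\Delta(m')$ and the mediator effects ${\rm E}[Y_{am}-Y_{am'}]$ involve only $\xi_M$.

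## 3 Estimating Strategy and Multiple Robustness

### 3.1 Working Models

Let $\mathcal M^\varphi$ be a working model for $\varphi$, and $\mathcal M^j$ a working model for $r_j$. Thus $\mathcal M^0$ is the propensity score model.

A *pattern* is a nonempty family $\mathcal F$ of nonempty subsets of $\{0,\dots,K\}$. The class $\mathcal P_{\mathcal F}$ consists of all laws that satisfy Assumptions 1 and 2 and the bounds C.1, and for which

> $\mathcal M^\varphi$ is correct, or there is an $S\in\mathcal F$ such that $\mathcal M^j$ is correct for every $j\in S$.

The analyst does not know which alternative holds. The main patterns for $K=1$ are as follows.

| Pattern | What must be correct |
|---|---|
| $\{\{0,1\}\}$ | $\mathcal M^\varphi$, or both $\mathcal M^0$ and $\mathcal M^1$ (Robins, 1994) |
| $\{\{0\}\}$ | $\mathcal M^\varphi$ or $\mathcal M^0$ (Orihara et al., 2024) |
| $\{\{0\},\{1\}\}$ | any one of $\mathcal M^\varphi$, $\mathcal M^0$, $\mathcal M^1$ |

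The *target* is $\theta=\xi$ if every $S\in\mathcal F$ contains $0$, and $\theta=\xi_M$ otherwise. Section 4 shows that $\xi_A$ must be left out in the second case.

At a fixed law, a specification test eventually reveals which models are correct. We therefore ask for guarantees that also cover undetectable misspecification. An *approaching sequence* is a sequence $P_n\in\mathcal P_{\mathcal F}$ whose laws for one observation converge in total variation, at any speed, to that of $P$. The constant sequence is included. At $P$, we use the following terms.

- A confidence set is *honest* if its lower limiting coverage is at least $1-\alpha$ along every approaching sequence. Here $\alpha<1/2$ is fixed.
- An estimator is *$\sqrt n$-consistent* if its error is $O_p(n^{-1/2})$ along every approaching sequence.
- An estimator is *regular* if $\sqrt n$ times its error has the same limit law along every approaching sequence.

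### 3.2 Optimal Instruments

Let $E_j$ be the operator that integrates the argument $W_j$ of a function of $V$ against $r_j(\cdot\mid X)$. By Assumption 1, the $E_j$ are commuting orthogonal projections in $L_2$. Define
$$
E_S=\prod_{j\in S}E_j,\qquad \Pi_{\mathcal F}=\prod_{S\in\mathcal F}(I-E_S).
$$
The range of $\Pi_{\mathcal F}$ consists of the functions annihilated by every $E_S$, $S\in\mathcal F$. If $\mathcal F=\{S_1,S_2,\dots\}$, a function $f$ in its kernel satisfies
$$
f=\sum_k E_{S_k}\prod_{l<k}(I-E_{S_l})f=:\sum_{S\in\mathcal F}f_S. \tag{3.1}
$$
Here $f_S$ does not depend on $W_S$, and it is bounded if $f$ is.

**Lemma 1.** *There is a unique square-integrable $\mathbb R^L$-valued function $h_{\mathcal F}(V)$ with*
$$
\Pi_{\mathcal F}h_{\mathcal F}=h_{\mathcal F},\qquad \Pi_{\mathcal F}(\mu-\sigma^2h_{\mathcal F})=0. \tag{3.2}
$$
*It is bounded by a constant depending only on $K$, $L$ and the constant in C.1.*

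Let $\mathcal I_{\mathcal F}$ be the $\theta$-block of ${\rm E}[\sigma^2h_{\mathcal F}h_{\mathcal F}^\top]={\rm E}[h_{\mathcal F}\tau^\top]$. Call $\mathcal F$ *relevant* if
$$
\Pi_{\mathcal F}(\mu^\top v)=0\quad\Longrightarrow\quad v_M=0. \tag{3.3}
$$
By (3.2), $h_{\mathcal F}^\top v=0$ if and only if $\Pi_{\mathcal F}(\mu^\top v)=0$. Also, $\Pi_{\mathcal F}\{A\,t(X)\}$ equals $(A-e)t(X)$ if every $S$ contains $0$, and vanishes otherwise. Under C.2, relevance is therefore equivalent to nonsingularity of $\mathcal I_{\mathcal F}$.

When $\mathcal F$ is relevant and $c$ is supported on the coordinates of $\theta$, put
$$
\mathcal V_{\mathcal F}=\bar c_\theta^\top\mathcal I_{\mathcal F}^{-1}\bar c_\theta+{\rm Var}\{c(X)^\top\xi\}.
$$

### 3.3 Proposed Estimator

Take nested finite partitions of the ranges of $X,W_0,\dots,W_K$ that generate the Borel sets and whose product has $O(\log n)$ cells. Split the sample in two. On one half, with empirical mean $\tilde{\rm E}$, carry out three steps.

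**Step 1: histograms.** Let $\tilde r_j$ give the relative frequencies of the cells of $W_j$ within each cell of $X$, after adding one to every count. Let $\tilde\mu$ be the mean of $\tau$ on each cell of $V$. Let $\tilde\xi$ be the linear IV estimate whose instrument is $\tilde\mu$ centered within cells of $X$. Let $\tilde\varphi$ be the mean of $Y-\tau^\top\tilde\xi$ on cells of $X$, and $\tilde\sigma^2$ its variance on cells of $V$, both clipped to the ranges in C.1. Empty means are zero, and generalized inverses are used for singular matrices.

**Step 2: model checks.** With sums running over cells, define
$$
\begin{aligned}
D_j(r)&=\sum_{B,B'}\Big|\tilde{\rm E}\big[\{1_B(W_j)-r(B\mid X)\}1_{B'}(X)\big]\Big|,\\
D_\varphi(g)&=\min_{|\xi'|\le C_0}\sum_B\Big|\tilde{\rm E}\big[\{Y-\tau^\top\xi'-g(X)\}1_B(V)\big]\Big|.
\end{aligned}
$$
Fit each working model and retain the fit if its statistic is at most $n^{-1/4}$. Otherwise, or if there is no working model, use the histogram. Call the results $\hat r_j$ and $\hat\varphi$.

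**Step 3: instruments.** Solve (3.2) with $\tilde r_j,\tilde\mu,\tilde\sigma^2$ in place of $r_j,\mu,\sigma^2$. This is a finite weighted least squares problem on each cell of $X$. Denote its solution by $\tilde h_{\mathcal F}$, and put $\hat h_{\mathcal F}=\hat\Pi_{\mathcal F}\tilde h_{\mathcal F}$, where $\hat\Pi_{\mathcal F}$ uses the $\hat r_j$. Do the same for $\mathcal F^+=\{S\cup\{0\}:S\in\mathcal F\}$. Let $\hat h$ stack the $A$-block of $\hat h_{\mathcal F^+}$ and the $M$-block of $\hat h_{\mathcal F}$.

Now exchange the halves, as in Chernozhukov et al. (2018). The estimator $\hat\xi$ solves
$$
\hat g(\xi'):=\frac1n\sum_{i=1}^n\hat h(V_i)\{Y_i-\tau_i^\top\xi'-\hat\varphi(X_i)\}=0, \tag{3.4}
$$
where each observation uses the functions fitted on the other half. Let $\hat\theta$ be its target block, and put $\hat\psi=n^{-1}\sum_ic(X_i)^\top\hat\xi$.

A second estimator needs less relevance. Let $\hat\theta_{S,S'}$ be the $\theta$-block of the solution for the pattern $\{S,S'\}$, with $S=S'$ allowed. Define
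$$
\hat S\in\mathop{\rm arg\,min}_{S\in\mathcal F}\ \max_{S'\in\mathcal F}|\hat\theta_{S,S'}-\hat\theta_{S,S}|,\qquad \check\theta=\hat\theta_{\hat S,\hat S}. \tag{3.5}
$$
This rule is in the spirit of the minimax selection of Cui and Tchetgen Tchetgen (2024).

### 3.4 Multiple Robustness of the Proposed Estimators

**Theorem 1.** *Let $P\in\mathcal P_{\mathcal F}$, and suppose that C.2 and C.3 hold.*

*(a) If $\mathcal F$ is relevant, then along every approaching sequence*
$$
\sqrt n\{\hat\theta-\theta(P_n)\}\stackrel{L}{\to}N(0,\mathcal I_{\mathcal F}^{-1}),\qquad
\sqrt n\{\hat\psi-\psi(P_n)\}\stackrel{L}{\to}N(0,\mathcal V_{\mathcal F}),
$$
*where $c$ is supported on the coordinates of $\theta$. The $\theta$-block of $\hat G=n^{-1}\sum_i\hat h(V_i)\tau_i^\top$ is consistent for $\mathcal I_{\mathcal F}$. The entire vector $\hat\xi$ is asymptotically normal at rate $\sqrt n$ if, along the sequence, $\mathcal M^\varphi$ is correct or the models of some $S\in\mathcal F$ containing $0$ are correct.*

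*(b) If $\{S,S'\}$ is relevant for all $S,S'\in\mathcal F$, then $\check\theta$ is $\sqrt n$-consistent.*

*(c) If $\{S\}$ is relevant for all $S\in\mathcal F$, then the union of the level $1-\alpha$ Wald sets around the $\hat\theta_{S,S}$ is honest. Its diameter is $O_p(n^{-1/2})$ under $P$ if all $\mathcal M^j$, $j\in\bigcup\mathcal F$, are correct at $P$.*

The proof is in Appendix B.2. The limit law in (a) does not depend on which working models are correct. No model or smoothness is assumed for $\mu$ or $\sigma^2$.

## 4 Limits of Multiple Robustness

Say that a pattern $\mathcal G$ *misses* $\psi$ if some $v$ satisfies $\Pi_{\mathcal G}(\mu^\top v)=0$ and $\bar c^\top v\ne0$.

**Theorem 2.** *Let $P\in\mathcal P_{\mathcal F}$ satisfy C.4, with all $\mathcal M^j$, $j\in\bigcup\mathcal F$, correct at $P$. Let $a_n>0$ tend to zero arbitrarily slowly.*

*(a) If $\mathcal F$ misses $\psi$, no regular estimator of $\psi$ exists. If $\mathcal V_{\mathcal F}$ is defined, the limit law of every regular estimator has variance at least $\mathcal V_{\mathcal F}$.*

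*(b) If some pair $\{S,S'\}\subset\mathcal F$ misses $\psi$, then for every estimator there is an approaching sequence along which its error is not $O_p(a_n)$.*

*(c) If some $\{S\}\subset\mathcal F$ misses $\psi$, no honest confidence set has diameter $O_p(a_n)$ under $P$.*

*(d) Suppose that $\mathcal F$ has one member and $\mathcal V_{\mathcal F}$ is defined. For every estimator $T_n$, every total variation neighborhood $\mathcal U$ of $P$ in $\mathcal P_{\mathcal F}$, and every bounded continuous loss $\ell\ge0$ that is a nondecreasing function of the absolute error,*
$$
\liminf_{n\to\infty}\ \sup_{P'\in\mathcal U}{\rm E}_{P'}\,\ell\big(\sqrt n\{T_n-\psi(P')\}\big)\ \ge\ {\rm E}\,\ell\{N(0,\mathcal V_{\mathcal F})\}.
$$

The proof is in Appendices B.3 and B.4. Taking $c$ constant and combining the two theorems gives the characterization.

**Corollary 1.** *Under the standing conditions of Theorems 1 and 2, the following equivalences hold at $P$.*

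| *For $\theta$ there exists* | *if and only if* |
|---|---|
| *an honest confidence set of diameter $O_p(n^{-1/2})$* | *every $\{S\}\subset\mathcal F$ is relevant* |
| *a $\sqrt n$-consistent estimator* | *every $\{S,S'\}\subset\mathcal F$ is relevant* |
| *a regular estimator* | *$\mathcal F$ is relevant* |

*In the last case, the smallest asymptotic covariance of a regular estimator is $\mathcal I_{\mathcal F}^{-1}$.*

If some $S\in\mathcal F$ omits $0$, then $\{S\}$ misses every coordinate of $\xi_A$. When $\tau$ contains the main effect $a$, it also misses every $\Delta(m)$. Thus IV models can protect differences between CDEs, but they cannot by themselves protect the level.

## 5 Examples

### 5.1 Double Robustness

Let $K=1$ and $\mathcal F=\{\{0\}\}$. Put
$$
d=\mu(1,Z,X)-\mu(0,Z,X),\qquad \nu=(1-e)\sigma^2(1,Z,X)+e\,\sigma^2(0,Z,X).
$$
Substitution in (3.2) gives
$$
h_{\mathcal F}=(A-e)\,d/\nu,\qquad \mathcal I_{\mathcal F}={\rm E}\big[e(1-e)\,dd^\top/\nu\big]. \tag{5.1}
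$$
When both models are correct, the estimator of Orihara et al. (2024) has covariance $\Gamma^{-1}\Sigma(\Gamma^\top)^{-1}$, where $\dim Z=L$ and
$$
\Gamma=-{\rm E}[(A-e)Z\tau^\top],\qquad\Sigma={\rm E}[\sigma^2(A-e)^2ZZ^\top].
$$
Since $(A-e)Z$ lies in the range of $\Pi_{\mathcal F}$, we have $\Gamma=-{\rm E}[\sigma^2(A-e)Zh_{\mathcal F}^\top]$. The matrix Cauchy–Schwarz inequality then gives $\mathcal I_{\mathcal F}\succeq\Gamma^\top\Sigma^{-1}\Gamma$. Hence their rank condition implies ours, and
$$
\mathcal I_{\mathcal F}^{-1}\preceq\Gamma^{-1}\Sigma(\Gamma^\top)^{-1}.
$$
Equality requires $h_{\mathcal F}$ to be a fixed linear transformation of $(A-e)Z$.

Formula (5.1) is the heteroscedastic form of the weight of Zheng and Zhou (2015), with $Z$ treated as an ordinary covariate. Theorem 2(d) thus shows that under this form of double robustness, the validity of the IV contributes no information.

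The loss can be large. Let $\tau=(a,m)^\top$, $e=1/2$ and $\sigma^2=1$. Let $Z$ be a fair sign independent of $X$, and suppose that
$$
{\rm E}[M\mid V]=g(X)+\kappa A+\pi Z+\gamma(A-\tfrac12)Z,\qquad \kappa\pi\ne0 .
$$
The semiparametric bound (Chamberlain, 1992; Robins, 1994) corresponds to the pattern $\{\{0,1\}\}$. For the CDE,
$$
\mathcal V_{\{\{0,1\}\}}=4\Big(1+\frac{\kappa^2}{\gamma^2+4\pi^2}\Big),\qquad
\mathcal V_{\{\{0\}\}}=4\Big(1+\frac{\kappa^2}{\gamma^2}\Big).
$$
The ratio diverges as $\gamma\to0$. At $\gamma=0$ the semiparametric bound is finite, but no doubly robust estimator has any locally uniform rate, however strong the IV is.

### 5.2 Triple Robustness

For $K=1$ and $\mathcal F=\{\{0\},\{1\}\}$, the solution of (3.2) is
$$
h_{\mathcal F}=(A-e)(d-\bar d)/\nu,\qquad \bar d={\rm E}[d/\nu\mid X]\big/{\rm E}[1/\nu\mid X].
$$
If $0<e<1$, relevance means that no nonzero linear combination of the coordinates of $d_M$ is a function of $X$ alone. A single estimator is then doubly robust for all of $\xi$, and asymptotically normal for $\xi_M$ under any one of three models.

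The information for $\xi_M$ under (5.1) is obtained by regressing $d_M$ on $t(X)$ with weight $e(1-e)/\nu$. So the third chance costs no efficiency when $\bar d_M$ is a linear function of $t(X)$. In the preceding example, both patterns give variance $4/\gamma^2$ for the mediator coefficient.

### 5.3 Several Independent Instruments

Let $\tau=(a,m)^\top$ and $\mathcal F=\{\{0\},\dots,\{K\}\}$, so that any one of $K+2$ models may be the correct one. The mediator coefficient has a $\sqrt n$-consistent estimator exactly when
$$
(I-E_j)(I-E_k){\rm E}[M\mid V]\neq0\quad\text{for all } j\ne k .
$$
It has a regular estimator exactly when $\prod_{j=0}^K(I-E_j){\rm E}[M\mid V]\ne0$. Pairwise interactions suffice for the rate, while regularity needs the interaction of order $K+1$.

Next suppose that ${\rm E}[M\mid V]=g(X)+\kappa A+\sum_{j\ge1}\pi_jW_j$, with nonzero coefficients and scalar IVs that are nondegenerate given $X$. Let $\mathcal F$ consist of all sets formed by $0$ and $k$ of the IVs. The centered main effect of $W_j$ survives $\Pi_{\mathcal G}$ exactly when $j$ belongs to every member of $\mathcal G$. For the CDE, Theorems 1 and 2 give four regimes.

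| $k$ | What is attainable |
|---|---|
| $k=0$ | none of the three procedures |
| $1\le k\le K/2$ | only an honest confidence set of diameter $O_p(n^{-1/2})$ |
| $K/2<k<K$ | also a $\sqrt n$-consistent estimator, but no regular one |
| $k=K$ | also a regular estimator |

## 6 Model Selection Criterion

The criterion of Orihara et al. (2024) is shown to be consistent when $\mathcal M^\varphi$ is correct. Theorem 1 removes this restriction by a standard argument in the manner of Nishii (1984). For a set $J$ of coordinates of $\theta$, let
$$
{\rm GIC}(J)=n\sum_{l\notin J}\check\theta_l^{\,2}+\lambda_n|J|,\qquad \lambda_n\to\infty,\quad\lambda_n/n\to0 .
$$

**Corollary 2.** *Under the conditions of Theorem 1(b), if the support $J^0$ of $\theta$ is a candidate, it is the unique minimizer of GIC with $P$-probability tending to one.*

*Proof.* We have ${\rm GIC}(J^0)=\lambda_n|J^0|+O_p(1)$. A strict superset of $J^0$ has penalty at least $\lambda_n(|J^0|+1)$. A set that omits an element of $J^0$ has a first term of order $n$. ∎

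## 7 Discussions and Conclusions

We have characterized the robustness that is attainable for the CDE with IVs for the mediator. In practice, the results favor modeling the distribution of the IVs. Such a model can be used to protect against misspecification, as in Section 5.2, or to recover information that the pattern $\{\{0\}\}$ must discard, as in Section 5.1.

The results have limitations. They are asymptotic, and we have not studied finite-sample performance. Our regularity conditions include boundedness and are not claimed to follow from those of Orihara et al. (2024). Optimality is proved at laws where the exposure and IV models named in the pattern are correct. For patterns with several members, the variance bound concerns regular estimators only. Finally, the lower bounds let a misspecified nuisance function be arbitrary. They need not hold if all nuisance functions are known to be sufficiently smooth.

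## Appendix A: Regularity Conditions

**C.1** (Bounds defining the class.) For a known $C_0$, the function $\tau$ is bounded by $C_0$, and almost surely so are $|\xi|$, $|\varphi|$, $\sigma^2$, $\sigma^{-2}$ and ${\rm E}[Y^4\mid V]$.

**C.2** (The limit law.) Under $P$, the matrix ${\rm E}[e(1-e)t(X)t(X)^\top]$ is nonsingular. Each $W_j$, $j\in\bigcup\mathcal F$, has a conditional density given $X$ with respect to some $\sigma$-finite measure.

**C.3** (Working models.) The model $\mathcal M^\varphi$ is a compact set of bounded functions in the supremum norm. Each $\mathcal M^j$ is compact in the metric $\sup_x\|r(\cdot\mid x)-r'(\cdot\mid x)\|_1$, where $\|\cdot\|_1$ is the variation norm. Each fit belongs to its model. Its error in the corresponding metric is $O_p(n^{-1/2})$ along any approaching sequence or subsequence on which that model is correct.

This is the usual behavior of smooth parametric fits with bounded covariates. The baseline model can be fitted jointly with $\xi$ by the generalized method of moments, using (2.1). No convergence is required of a misspecified fit.

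**C.4** (For the lower bounds only.) Under $P$, the law of $X$ has no atoms and the potential outcomes are bounded. Both $\Pr(M=m\mid V,U)$ and ${\rm Var}(Y_{am}\mid X,U)$ are at least some $c_*\in(0,1/2]$. Condition C.1 holds with a constant smaller than $C_0$.

## Appendix B: Proofs

Throughout, $C$ denotes constants that do not depend on $n$.

### B.1 Proof of Lemma 1

Work with one coordinate of $\mu$. On the closed range of $\Pi_{\mathcal F}$, the inner product ${\rm E}[\sigma^2hh']$ is equivalent to the usual one. The Riesz representer of $h'\mapsto{\rm E}[\mu h']$ is the unique solution $h$ of (3.2).

For $T\subset\{0,\dots,K\}$, put $\|g\|_T^2=\operatorname{ess\,sup}{\rm E}[g^2\mid W_T,X]$ and $J_T=\prod_{j\in T}(I-E_j)$. Decompose $f=\mu-\sigma^2h$ by (3.1). If $S$ meets $T$, then $J_Tf_S=0$. Otherwise $J_Tf_S$ is free of $W_S$, and $E_Sh=0$ gives ${\rm E}[hJ_Tf_S\mid W_T,X]=0$. Therefore
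$$
{\rm E}[\sigma^2h^2\mid W_T,X]={\rm E}\big[h\{\mu-(I-J_T)f\}\mid W_T,X\big].
$$
The function $(I-J_T)f$ is a signed sum of the $E_{T'}f$ over nonempty $T'\subset T$. Jensen's inequality gives $\|E_{T'}f\|_T\le\|f\|_{T\setminus T'}$. By the conditional Cauchy–Schwarz inequality and C.1,
$$
\|h\|_T\le C\Big(1+\max_{T''\subsetneq T}\|h\|_{T''}\Big),
$$
where the maximum is absent for $T=\emptyset$. Induction on $|T|$ bounds $\|h\|_{\{0,\dots,K\}}=\|h\|_\infty$. ∎

### B.2 Proof of Theorem 1

Fix an approaching sequence, and mark quantities under $P_n$ by a subscript $n$. By passing to subsequences, we may assume that the same alternative in the definition of $\mathcal P_{\mathcal F}$ holds for all $n$.

Let $\|\cdot\|$ be the $L_2(P_n)$ norm. For uniformly bounded, possibly random functions, write $f\approx g$ if $\|f-g\|=o_p(1)$. This relation is unchanged if $P$ replaces $P_n$ or $L_1$ replaces $L_2$. For conditional laws of $W_j$, put $\rho(r,r')(x)=\sum_B|r(B\mid x)-r'(B\mid x)|$, summing over cells. We first prove (a).

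**Histograms.** Relevance and C.2 imply that
$$
\text{the coordinates of }\mu-{\rm E}[\mu\mid X]\text{ are linearly independent.} \tag{B.1}
$$
Indeed, if $\mu^\top v$ is a function of $X$, then (3.3) gives $v_M=0$, and C.2 then gives $v_A=0$.

Let $F$ be a function of one observation with bounded second moments under $P$ and $P_n$. The Cauchy–Schwarz inequality gives $\sup_{|g|\le1}|{\rm E}_n[Fg]-{\rm E}[Fg]|\to0$. Hence $\mu_n\approx\mu$ and ${\rm E}_n[Y\mid V]\approx{\rm E}[Y\mid V]$. By (2.1), $\mu^\top(\xi_n-\xi)+\varphi_n-\varphi\approx0$, so (B.1) yields $\xi_n\to\xi$ and $\varphi_n\approx\varphi$. Likewise $\sigma_n^2\approx\sigma^2$ and $\rho(r_{j,n},r_j)\approx0$.

Since there are $O(\log n)$ cells,
$$
\sum_B\big|\tilde{\rm E}[F1_B]-{\rm E}_n[F1_B]\big|=O_p(n^{-1/2}\log n). \tag{B.2}
$$
Replacing ${\rm E}_n$ by ${\rm E}$ adds $o(1)$. With martingale convergence, this shows that the cell means of $\tau$, $Y$ and their pairwise products converge in $P$-measure to the conditional means, in probability. The normal equations for $\tilde\xi$ converge to a system that has solution $\xi$ and is nonsingular by (B.1). Thus $\tilde\xi\to_p\xi$, and
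$$
\tilde\mu\approx\mu,\qquad\tilde\varphi\approx\varphi,\qquad\tilde\sigma^2\approx\sigma^2 .
$$
For $j\in\bigcup\mathcal F^+$, the law of $(W_j,X)$ has a density with respect to the product of its marginals, by C.2 or because $A$ is binary. Martingale convergence of this density in $L_1$, together with (B.2), gives $\rho(\tilde r_j,r_j)\approx0$.

**Model checks.** The statistics $D_j$ and $D_\varphi$ are 1-Lipschitz in the metrics of C.3. For a correct model, (B.2) and C.3 show that the statistic at the fit is $O_p(n^{-1/2}\log n)$. A correct model is therefore retained with probability tending to one.

The partitions generate the Borel sets. Hence, for fixed arguments,
$$
D_j(r)\to_p{\rm E}\|r(\cdot\mid X)-r_j(\cdot\mid X)\|_1,\qquad
D_\varphi(g)\to_p\min_{|\xi'|\le C_0}{\rm E}|\mu^\top(\xi-\xi')+\varphi-g| .
$$
Compactness and the Lipschitz property make this convergence uniform over the working models. By (B.1), the second limit is small only if $g$ is close to $\varphi$ in $L_1$. So a retained fit is consistent whether or not its model is correct. In all cases,
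$$
\hat\varphi\approx\varphi_n,\qquad\rho(\hat r_j,r_{j,n})\approx0\quad\big(j\in\textstyle\bigcup\mathcal F^+\big), \tag{B.3}
$$
and the error is $O_p(n^{-1/2})$ for each correct model.

**Instruments.** We omit the pattern, which is $\mathcal F$ or $\mathcal F^+$. Every cell has positive probability under $\tilde r_j$, so Lemma 1 bounds $\tilde h$ everywhere. Hence $\hat h$ is also bounded.

Let $\tilde\Pi$ be the projection built from the $\tilde r_j$. On bounded functions that are constant on cells of $W_j$, replacing $r_j$ by $r'$ changes $E_j$ by at most $C\rho(r_j,r')$. Therefore
$$
\tilde h=\tilde\Pi\tilde h\approx\Pi\tilde h\approx\hat\Pi\tilde h=\hat h .
$$
Put $b=h-\Pi\tilde h$, a bounded element of the range of $\Pi$. By (3.1), both $\mu-\sigma^2h$ and $\tilde\mu-\tilde\sigma^2\tilde h$ are sums of functions that are each free of some $W_S$. Both are thus orthogonal to $b$ under $P$. Subtracting the two orthogonality relations gives ${\rm E}[\sigma^2|b|^2]=o_p(1)$. Hence $\hat h\approx h$.

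**Expansion.** Now let $h$ stack the $A$-block of $h_{\mathcal F^+}$ and the $M$-block of $h_{\mathcal F}$. Then $\hat G\to_pG={\rm E}[h\tau^\top]$. If every $S$ contains $0$, then $G=\mathcal I_{\mathcal F}$. Otherwise $G_{MA}=0$, $G_{MM}=\mathcal I_{\mathcal F}$, and $G_{AA}$ is nonsingular by C.2. So $G$ is nonsingular in both cases.

Write
$$
\hat g(\xi_n)=\frac1n\sum_ih(V_i)\varepsilon_{n,i}
+\frac1n\sum_i(\hat h-h)(V_i)\varepsilon_{n,i}
+\frac1n\sum_i\hat h(V_i)(\varphi_n-\hat\varphi)(X_i).
$$
Consider each half conditionally on the other. The second term is centered. The second and third terms have variances $o_p(1/n)$. It remains to bound the mean of the third.

For each $S$ in the pattern defining a given block of $\hat h$, we have $\hat E_S\hat h=0$. Therefore $E_{S,n}\hat h=(E_{S,n}-\hat E_S)\hat h$, and the mean of that block is at most
$$
C\,\|\hat\varphi-\varphi_n\|\sum_{j\in S}\|\rho(\hat r_j,r_{j,n})\| \tag{B.4}
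$$
in absolute value.

Suppose that $\mathcal M^\varphi$ is correct, or that the correct set $S$ contains $0$. By (B.3), the bound (B.4) is $o_p(n^{-1/2})$ for both blocks. Thus
$$
\sqrt n(\hat\xi-\xi_n)=G^{-1}n^{-1/2}\sum_ih(V_i)\varepsilon_{n,i}+o_p(1).
$$

Suppose instead that the correct set $S$ omits $0$. Then (B.4) is $o_p(n^{-1/2})$ for the $M$-block and $o_p(1)$ for the $A$-block, so $\hat\xi-\xi_n=o_p(1)$. Since $A\,t(X)$ is free of $W_S$, the same bound on $E_{S,n}\hat h$ gives $\hat G_{MA}=O_p(n^{-1/2})$. Hence
$$
\hat G_{MM}(\hat\xi_M-\xi_{M,n})=\hat g_M(\xi_n)+o_p(n^{-1/2}).
$$

In every case, the form of $G$ now gives
$$
\sqrt n(\hat\theta-\theta_n)=\mathcal I_{\mathcal F}^{-1}n^{-1/2}\sum_ih_\theta(V_i)\varepsilon_{n,i}+o_p(1).
$$
The summands have bounded fourth moments, and their covariance tends to $\mathcal I_{\mathcal F}$. They are uncorrelated with $c(X_i)^\top\xi_n$, whose centered average is the only additional term in the expansion of $\hat\psi$. Lyapunov's theorem proves (a).

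**Parts (b) and (c).** Let $S_0$ be the correct set, chosen arbitrarily if $\mathcal M^\varphi$ is correct. Then $P_n\in\mathcal P_{\{S_0,S\}}$ for every $S$. The proof above used correctness of working models only under $P_n$, so it applies to these patterns.

For (b), it follows that $\eta_n=\max_S|\hat\theta_{S_0,S}-\theta_n|=O_p(n^{-1/2})$. The criterion in (3.5) is at most $2\eta_n$ at $S_0$, and hence at $\hat S$. Therefore
$$
|\check\theta-\theta_n|\le|\hat\theta_{\hat S,\hat S}-\hat\theta_{\hat S,S_0}|+\eta_n\le3\eta_n .
$$
For (c), the Wald set for $S_0$ has limiting coverage $1-\alpha$. If every set in $\mathcal F$ is correct at $P$, all the Wald sets lie within $O_p(n^{-1/2})$ of $\theta$. ∎

### B.3 Two Lemmas for the Lower Bounds

The alternatives must satisfy Assumptions 1 and 2, which say more than (2.1). We first show that (2.1) is enough for uniformly small perturbations.

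Let $R$ be the conditional law of $(M,Y)$ given $V$ under $P$. Suppressing $x$, the assumptions give
$$
R(m,dy\mid a,z)=\int p(m\mid a,z,u)F_{am}(dy\mid u)\Lambda(du),\qquad
\int y\,F_{am}(dy\mid u)=\tau(a,m)^\top\xi+g(u). \tag{B.5}
$$
Choose versions of $p$ and $F_{am}$ that satisfy the positivity, variance and support bounds of C.4 everywhere. Define conditional moments given $V$ through (B.5).

Call a kernel *$\xi'$-causal* if it has a representation (B.5) with $\xi'$ in place of $\xi$. Combine such a kernel with any law of $V$ under which the $W_j$ are independent given $X$. Drawing $U$ from $\Lambda$, and then $M$ and the $Y_{am}$ independently from $p$ and $F_{am}$, produces a law that satisfies Assumptions 1 and 2. A mixture of $\xi'$-causal kernels with constant weights is $\xi'$-causal, because the mixture label can be added to $U$.

**Lemma 2.** *Under C.4, the following holds for all sufficiently small $\epsilon$. Let $|\xi'-\xi|\le\epsilon$, and let $R_1$ be a probability kernel with $|dR_1/dR-1|\le\epsilon$. If $\int(y-\tau^\top\xi')\,dR_1$ is a function $\varphi'(x)$ of $x$ alone, then $R_1$ is $\xi'$-causal.*

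*Proof.* Fix $x$. All constructions below are measurable in $x$, and all constants are uniform in $x$.

We have $\varphi'-\varphi=O(\epsilon)$. Shift the mean of each $F_{am}(\cdot\mid u)$ by $b_{am}=\tau(a,m)^\top(\xi'-\xi)+\varphi'-\varphi$, by multiplying it by $1+b_{am}(y-\text{mean})/\text{variance}$. This factor is $1+O(\epsilon)$. Substitution in (B.5) gives a $\xi'$-causal kernel $R'$, under which
$$
\bar y:=y-\tau(a,m)^\top\xi'-\varphi'
$$
has mean zero.

Let $H_{am}$ be the $\Lambda$-average of the shifted laws. Under $H_{am}$, the variable $\bar y$ is bounded and centered, and its variance $s_{am}^2$ is bounded away from zero. Put $R^\circ(m,dy\mid a,z)=H_{am}(dy)/|\mathcal M|$. Since $p\ge c_*$, we can write $R'=(1-c_*)R''+c_*R^\circ$ with $R''$ being $\xi'$-causal. Since $R'\le|\mathcal M|R^\circ$,
$$
R_1=(1-c_*)R''+c_*(1+q)R^\circ,\qquad q=q(a,z,m,y)=O(\epsilon).
$$
It suffices to show that $(1+q)R^\circ$ is $\xi'$-causal.

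Decompose
$$
q=q_0+q_1\bar y/s_{am}^2+q_2,\qquad q_0=\int q\,dH_{am},\quad q_1=\int q\bar y\,dH_{am}.
$$
Then $\int q_2\,dH_{am}=0$. Both $R_1$ and $R'$ have mass one and give $\bar y$ mean zero, so $\sum_mq_0=\sum_mq_1=0$. The kernel $(1+q)R^\circ$ is the average of
$$
(1+2q_0+2q_1\bar y/s_{am}^2)R^\circ\qquad\text{and}\qquad(1+2q_2)R^\circ .
$$
Fix a small constant $\beta>0$.

For the first kernel, let $u$ be a fair sign and take
$$
p=\frac{1+2q_0+2uq_1/\beta}{|\mathcal M|},\qquad
F_{am}(dy\mid u)=\Big(1+\frac{\beta u\bar y}{s_{am}^2}\Big)H_{am}(dy).
$$
The mean of $\bar y$ given $u$ is $\beta u$ for all $a,m$. Averaging $pF_{am}$ over $u$ gives the required kernel.

For the second, let $u=(u_{am})$ have independent coordinates with laws $H_{am}$, and let $\bar u_{am}$ be the centered coordinate. Let $m\mapsto m^+$ be a cyclic permutation of $\mathcal M$. Take
$$
\begin{aligned}
p&=\frac{1+2\{q_2(a,z,m,u_{am})-q_2(a,z,m^+,u_{am^+})\}/\beta}{|\mathcal M|},\\
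F_{am}(dy\mid u)&=\beta\,{\rm Dirac}_{u_{am}}(dy)+\Big(1-\beta-\frac{\beta\bar u_{am}\bar y}{s_{am}^2}\Big)H_{am}(dy).
\end{aligned}
$$
The values of $p$ sum to one, and the mean of $\bar y$ given $u$ is zero. Averaging over $u$ turns $F_{am}$ into $H_{am}$, and turns $q_2(a,z,m,u_{am})F_{am}$ into $\beta q_2H_{am}$. The term with $m^+$ averages to zero by independence. The result is $(1+2q_2)R^\circ$.

All these measures are nonnegative if $\beta$ is small and $\epsilon$ is small relative to $\beta$. ∎

The next lemma shows that mixtures of laws with valid IVs imitate a direct effect of the unmodeled variables.

Fix $S\in\mathcal F$ and $v\in\mathbb R^L$. Let $f(V)$ be bounded and free of $W_S$, and let $\omega(X)$ be bounded and centered. For small $|s|$, let $\chi_s$ be a uniformly bounded function of one observation such that
$$
{\rm E}[\chi_s\mid V]=0,\qquad{\rm E}\big[\chi_s\{Y-\tau^\top(\xi+sv)\}\mid V\big]=1. \tag{B.6}
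$$
Define an observed-data law $Q_s$ by
$$
\frac{dQ_s}{dP}=\{1+s\omega(X)\}\{1+s\chi_s(\mu^\top v-f)\}. \tag{B.7}
$$
This law need not satisfy (2.1).

**Lemma 3.** *Under the conditions of Theorem 2, for small $|s|$ and every $n$, the product $Q_s^n$ is within $C/n$ in total variation of a mixture of products $P'^n$. Each component $P'$ belongs to $\mathcal P_{\{S\}}$, has coefficient $\xi+sv$, has the same law of $X$ as $Q_s$, and is within $C|s|^{1/(K+2)}$ of $P$.*

*Proof.* Assume $s\ne0$, and put $\delta=|s|^{1/(K+2)}$. Given $X=x$, draw independent $\lambda_j\sim r_j(\cdot\mid x)$ for $j\notin S$. Given $\lambda$, draw the $W_j$ independently, with laws
$$
r_j\quad(j\in S),\qquad(1-\delta)r_j+\delta\,{\rm Dirac}_{\lambda_j}\quad(j\notin S).
$$
After averaging over $\lambda$, the $W_j$ have their original joint law. Each pair $(\lambda_j,W_j)$ is exchangeable, so for any bounded function $\zeta$,
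$$
{\rm E}[\zeta(\lambda,X)\mid V]=\prod_{j\notin S}\{\delta I+(1-\delta)E_j\}\zeta .
$$
Choose $\zeta=\prod_{j\notin S}\{E_j+\delta^{-1}(I-E_j)\}f$. Then ${\rm E}[\zeta(\lambda,X)\mid V]=f$, and $|s\zeta|\le C|s|\delta^{-(K+1)}=C\delta$.

Given $(V,\lambda)$, draw $(M,Y)$ from
$$
\big[1+s\chi_s\{\mu^\top v-\zeta(\lambda,x)\}\big]R .
$$
By (B.6), the mean of $Y-\tau^\top(\xi+sv)$ under this kernel is $\varphi(x)-s\zeta(\lambda,x)$, which does not depend on $(A,Z)$. Lemma 2 shows that the kernel is $(\xi+sv)$-causal. Averaging over $\lambda$ gives the conditional law under $Q_s$.

It remains to make $\lambda$ a function of $X$. Give $X$ its law under $Q_s$, and partition its range into $n^3$ sets of equal probability. Attach an independent uniform variable to each set. Generate $\lambda(x)$ measurably from $x$ and the uniform variable of its set, with the law specified above.

Each realization of the uniform variables defines a law $P'$ that satisfies Assumptions 1 and 2, leaves $r_j$ unchanged for $j\in S$, and is within $C\delta$ of $P$. These laws average to $Q_s\ll P$, so almost all of them ignore the null set on which the bounds for $P$ fail. The slack in C.4 then gives C.1.

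With probability at least $1-1/n$, the $X_i$ fall in distinct sets. Given such covariates, the $\lambda(X_i)$ are independent, and the sample has the same conditional law as under $Q_s^n$. ∎

### B.4 Proof of Theorem 2

A convergence or coverage property that holds along every approaching sequence holds uniformly over any sequence of shrinking neighborhoods. By Lemma 3, it therefore passes to $Q_{s_n}^n$ whenever $s_n\to0$. The value of $\psi$ attached to $Q_s$ is the common value for its mixture components.

**Parts (b) and (c).** Take $\omega=0$ and $s=s_n=\sqrt{a_n}$. Put $\varepsilon^\circ=Y-{\rm E}[Y\mid V,M]$ and $\chi=\varepsilon^\circ/{\rm E}[(\varepsilon^\circ)^2\mid V]$. By C.4 this function is bounded, and it satisfies (B.6) for all $s$ and $v$.

For (b), choose $v$ with $\Pi_{\{S,S'\}}(\mu^\top v)=0$ and $\bar c^\top v=1$. By (3.1), $\mu^\top v=f_S+f_{S'}$ with bounded summands. Apply Lemma 3 once to $(S,v,f_S)$ and once to $(S',0,-f_{S'})$. Both give the density $1+s_n\chi f_{S'}$ in (B.7), but their values of $\psi$ differ by $s_n$. For any estimator, some component therefore has error at least $s_n/2$ with probability at least $1/2-o(1)$. These components form an approaching sequence, and $s_n/a_n\to\infty$.

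For (c), choose $v$ similarly and take $f=E_S(\mu^\top v)$, which equals $\mu^\top v$ almost surely. Then $Q_s=P$. Under $P$, an honest set contains both $\psi$ and $\psi+s_n$ with probability at least $1-2\alpha-o(1)$. This proves (c).

**Part (a).** Take
$$
\chi_s=\frac{\varepsilon}{\sigma^2-s\,{\rm E}[\varepsilon\tau^\top v\mid V]},
$$
which satisfies (B.6). The densities (B.7) have bounded derivatives in $s$ near zero, so the family is differentiable in quadratic mean. Its score and the derivative of $\psi$ at zero are
$$
\dot l=\omega+\frac{\varepsilon(\mu^\top v-f)}{\sigma^2},\qquad
\dot\psi=\bar c^\top v+{\rm E}[\omega\,c(X)^\top\xi].
$$
The scores for different $S$ form a union of linear spaces. We pass to their span, following the idea of van der Vaart (1998, Theorem 25.20).

Let $T_n$ be regular, and fix finitely many such families. Along a subsequence, $\sqrt n(T_n-\psi)$ and the normalized score sums converge jointly under $P$. Let $(T,\mathsf N)$ be the limit for one family, so that $\mathsf N\sim N(0,{\rm E}\dot l^2)$. Le Cam's third lemma and regularity under $Q_{b/\sqrt n}^n$ give, for all real $u$ and $b$,
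$$
{\rm E}\exp\big(iuT+b\mathsf N-\tfrac12b^2{\rm E}\dot l^2\big)=\exp(iub\dot\psi)\,{\rm E}\exp(iuT).
$$
Differentiating at $b=0$ yields
$$
{\rm E}[\mathsf N\exp(iuT)]=iu\dot\psi\,{\rm E}\exp(iuT). \tag{B.8}
$$
This identity is additive across families. By (3.1) and Lemma 1, it therefore holds for $f=(\mu-\sigma^2h_{\mathcal F})^\top v$, that is, for the score $\omega+\varepsilon h_{\mathcal F}^\top v$.

If $\mathcal F$ misses $\psi$, take $\omega=0$ and $v$ with $h_{\mathcal F}^\top v=0$ and $\bar c^\top v\ne0$. Then $\mathsf N=0$ and $\dot\psi\ne0$, which contradicts (B.8) for small $u\neq0$.

If $\mathcal V_{\mathcal F}$ is defined, take $v_\theta=\mathcal I_{\mathcal F}^{-1}\bar c_\theta$, set any other coordinates of $v$ to zero, and let $\omega=c(X)^\top\xi-\psi$. Then ${\rm E}\mathsf N^2=\dot\psi=\mathcal V_{\mathcal F}$. We may assume that $T$ has finite variance. Dividing (B.8) by $iu$ and letting $u\to0$ gives ${\rm E}[\mathsf NT]=\mathcal V_{\mathcal F}$. The Cauchy–Schwarz inequality then gives ${\rm Var}(T)\ge\mathcal V_{\mathcal F}$.

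**Part (d).** We may assume $\mathcal V_{\mathcal F}>0$. When $\mathcal F=\{S\}$, the last choice of $f$ is itself free of $W_S$. It defines a single family (B.7) whose Fisher information $\iota$ and derivative $\dot\psi$ both equal $\mathcal V_{\mathcal F}$. For a family differentiable in quadratic mean, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that every estimator satisfies
$$
\sup_{B\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{b\in B}\ {\rm E}_{Q_{b/\sqrt n}}\ell\big(\sqrt n\{T_n-\psi(Q_{b/\sqrt n})\}\big)\ge{\rm E}\,\ell\{N(0,\dot\psi^2/\iota)\}.
$$
By Lemma 3 and boundedness of $\ell$, each risk on the left is at most the supremum of the risks over $\mathcal U$, plus $o(1)$. ∎
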